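# Splitting Fixpoints as Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abou El Wafa and Platzer characterize reachability along a polynomial differential equation as the greatest fixpoint of an operator that tests a semialgebraic growth condition and splits time at a midpoint. This article asks which flows arise when the growth condition may be any semialgebraic set. The answer depends on smoothness. The flow of a complete $C^\infty$ vector field on $\mathbb R^n$ arises if and only if the field is semialgebraic. For each fixed growth condition, some finite degree of smoothness already forces the field to be semialgebraic. No finite degree does so for all conditions: for every $r\ge1$, every bounded computable $C^r$ field is a direct factor of a $C^r$ field whose flow arises. For bounded Lipschitz $C^r$ fields, and proper growth conditions without real parameters, being a factor is equivalent to being computable.

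## 1 Introduction

Reachability along a differential equation can be established by a game. To show that $y$ is reached from $x$ in time $t$, Angel passes a test on $(x,y,t)$ and names a midpoint. Demon selects one of the two halves, and play continues there forever. Abou El Wafa and Platzer [1, Section 6.2] take as the test a second-order Taylor bound for $x'=F(x)$, on a closed domain with derivative bounds. They prove that Angel wins exactly when $y$ is reachable within that domain. Her winning region is the greatest fixpoint of a *splitting operation*. For polynomial $F$ and a semialgebraic domain, the test is a formula of real arithmetic. This underlies their axiomatization of ODEs in differential game logic and the differential $\mu$-calculus.

The game makes sense for any test, which raises the converse question. *If the test is a formula of real arithmetic and the winning region is a flow, must the vector field of that flow be definable in real arithmetic?*

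The answer is yes if the test determines $y$ up to an error $o(t)$, because the velocity is then a definable limit. A general test, however, may leave the velocity open at each single time scale and determine it only through the interplay of infinitely many scales. On the other hand, the game has very little memory. Its position consists of two states and a duration, and all coordinates of these states must follow the flow. There are no spare variables in which to run a computation.

This article shows that the answer is positive for infinitely differentiable fields and negative for every finite degree of smoothness.

**Contributions.** Call a complete vector field *splitting definable* if its flow is the winning region for some semialgebraic test.

1. A complete $C^\infty$ field is splitting definable exactly if it is semialgebraic (Theorem 3.4). For each semialgebraic test with a single-valued winning region, a finite degree of smoothness suffices. All curves of that smoothness which pass the test solve a fixed system of algebraic differential equations (Theorem 3.2).
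2. For every finite $r\ge1$, every bounded computable $C^r$ field is a direct factor of a splitting definable $C^r$ field that is not semialgebraic (Theorem 4.1). Among bounded Lipschitz $C^r$ fields, the computable ones are exactly the factors of $C^r$ fields defined by proper parameter-free semialgebraic tests (Corollary 4.5).

For example, on a time interval the Gamma function is a coordinate of a trajectory of a splitting definable $C^r$ field for every finite $r$, but never for $r=\infty$ (Corollary 4.6).

**Outline.** Section 2 introduces general splitting fixpoints. Section 3 treats the smooth case with differential algebra. Section 4 treats the finitely smooth case by running a counter machine across time scales. Section 5 discusses related work.

## 2 Splitting Fixpoints

This section generalizes the splitting operation of [1] to arbitrary tests and shows that complete semialgebraic vector fields are splitting definable.

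### 2.1 Growth Conditions and Paths

A set or function is *semialgebraic* if it is definable in the ordered field $\mathbb R$ with real parameters. It is *parameter-free* if no parameters are needed. Vector fields are locally Lipschitz, and a field is *complete* if its flow $\varphi_t$ exists for all times. The norm $|\cdot|$ is the maximum norm.

**Definition 2.1.** A *growth condition* is a set $B\subseteq\mathbb R^n\times\mathbb R^n\times(0,\infty)$. Its *splitting operation* and *splitting fixpoint* are
$$\mathcal S_B(Z)=\{(x,y,t)\in B:\exists u\ (x,u,\tfrac t2),(u,y,\tfrac t2)\in Z\},\qquad \mathcal R_B=\nu Z.\mathcal S_B(Z).$$
The condition $B$

1. is *deterministic* if for each $(x,t)$ there is at most one $y$ with $(x,y,t)\in\mathcal R_B$;
2. *defines* a complete vector field if $\mathcal R_B=\{(x,\varphi_t(x),t):x\in\mathbb R^n,\ t>0\}$;
3. is *proper* if it is closed in $\mathbb R^n\times\mathbb R^n\times(0,\infty)$ and $y$ stays bounded on $B$ when $(x,t)$ ranges over a compact subset of $\mathbb R^n\times(0,\infty)$.

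The *chord* of a function $\gamma$ over $[a,b]$ is $(\gamma(a),\gamma(b),b-a)$. The *dyadic intervals* of $[0,T]$ are those obtained by repeated halving, including $[0,T]$ itself. A *$B$-path* of duration $T$ is a function on their endpoints whose chord over every dyadic interval lies in $B$.

**Lemma 2.2 (Paths).** *$(x,y,T)\in\mathcal R_B$ if and only if some $B$-path of duration $T$ leads from $x$ to $y$.*

*Proof.* The triples that have a path form a post-fixpoint, since both halves of a path are paths. Conversely, for a triple in a post-fixpoint, choosing midpoints recursively produces a path. ∎

A curve on an open interval is a *$B$-curve* if every time has a neighborhood in which all its chords lie in $B$. If $B$ defines a field, then $B$ is deterministic and all trajectories are $B$-curves.

### 2.2 Semialgebraic Vector Fields

The fixpoint characterization of [1] uses derivative bounds that hold on the whole domain. For complete fields they can be replaced by local bounds.

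**Proposition 2.3.** *Every complete semialgebraic vector field $F$ is splitting definable.*

*Proof.* Define the semialgebraic functions
$$M(x)=1+\max_{|z-x|\le1}|F(z)|,\qquad \rho(x,t)=\max_{|z-x|\le tM(x)}|F(z)-F(x)|.$$
Let $B$ say that $tM(x)\le1$ implies $|y-x-tF(x)|\le t\rho(x,t)$. All chords of trajectories lie in $B$.

Conversely, let $\gamma$ be a $B$-path of duration $T$ from $x$, and let $\tau=T2^{-m}$ be small. As long as the points $\gamma(j\tau)$ stay within distance $1$ of $\varphi_{[0,T]}(x)$, they are Euler steps with local error $O(\tau^2)$. By the discrete Gronwall inequality they do stay there, and $|\gamma(T)-\varphi_T(x)|=O(\tau)$. Let $m\to\infty$. ∎

## 3 Smooth Splitting Fixpoints

A smooth $B$-curve that is not tied down by algebraic differential equations can be given a different velocity without changing the outcome of any test on short chords. Section 3.2 proves this for one prime differential ideal. Section 3.3 shows that finitely many ideals cover all cases.

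### 3.1 Differential Algebra

Let $A=\mathbb R\{x_1,\dots,x_n\}$ be the ring of polynomials in the formal derivatives $x_i^{(j)}$, with derivation $\partial$. Let $A_N$ be the subring generated by the derivatives of order at most $N$. Substituting a $C^N$ curve $\gamma$ into $G\in A_N$ gives a function $G[\gamma]$ of time. The curve *annihilates* a set of polynomials if all these functions vanish identically.

The Ritt–Raudenbush theorem [19] states that every radical differential ideal of $A$ is the radical of the differential ideal generated by a finite set, called a *basis*. Hence ascending chains of radical differential ideals stabilize, and every proper one is a finite intersection of prime differential ideals.

The following normal form for a prime differential ideal $\mathfrak p$ is classical. Order the derivatives $x_i^{(j)}$ first by $j$ and then by $i$. Call a derivative *free* if, modulo $\mathfrak p$, it is transcendental over the earlier ones. The free derivatives form a transcendence basis over $\mathbb R$ of the fraction field of $A/\mathfrak p$.

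Let $d_i\in\mathbb N\cup\{\infty\}$ be the order of the first derivative of $x_i$ that is not free. If $d_i<\infty$, choose a nonzero $Q_i\in\mathfrak p$ involving only $x_i^{(d_i)}$ and earlier free derivatives, of minimal degree in $x_i^{(d_i)}$. Its partial derivative $S_i$ with respect to $x_i^{(d_i)}$ is not in $\mathfrak p$. For $k\ge1$,
$$\partial^kQ_i=S_i\,x_i^{(d_i+k)}+(\text{a polynomial in earlier derivatives}).\tag{1}$$
So the free derivatives of $x_i$ are exactly those of order less than $d_i$. Call $\mathfrak p$ *rigid* if all $d_i\le1$, and *loose* otherwise. Thus $\mathfrak p$ is loose exactly if some velocity $x_i'$ is free.

### 3.2 Deformation of Curves

**Lemma 3.1 (Deformation).** *Let $\mathcal P$ be a finite set of polynomials in $(x,y,t)$ and let $\mathfrak p$ be a loose prime differential ideal. There are $N$ and $H\in A_N\setminus\mathfrak p$ with the following property. Suppose a $C^{N+1}$ curve $\gamma$ annihilates $\mathfrak p\cap A_N$ near time $0$, and $H[\gamma](0)\ne0$. Then there are $\delta>0$ and an analytic curve $\eta$ such that*

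1. *$\eta(0)=\gamma(0)$ and $\eta'(0)\neq\gamma'(0)$, and*
2. *each $P\in\mathcal P$ has the same sign on the chords of $\gamma$ and $\eta$ over every $[a,b]\subseteq[0,\delta]$.*

*Proof.* For $P\in\mathcal P$ define $c_{P,m}\in A_m$ by the formal expansion
$$P\Big(x,\sum_j x^{(j)}\frac{t^j}{j!},t\Big)=\sum_m c_{P,m}t^m .$$
Call $P$ *null* if all $c_{P,m}$ lie in $\mathfrak p$. Otherwise let $m(P)$ be least with $c_{P,m(P)}\notin\mathfrak p$. Let $N_0\ge1$ bound the finite $d_i$, and let $N\ge N_0$ bound the $m(P)$. Let $H$ be the product of all $S_i$ and all $c_{P,m(P)}$. Since $\mathfrak p$ is prime, $H\notin\mathfrak p$.

*A system with inputs.* Let $\xi$ list the values at time $0$ of the free derivatives of $\gamma$ of order at most $N_0$. Apply the implicit function theorem to the equations $Q_i=0$. It gives an open box $\Omega\ni\xi$ and analytic functions $g_i$ on $\Omega$ such that, near time $0$, the curve $\gamma$ solves
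$$x_i^{(d_i)}=g_i(\text{earlier free derivatives})\qquad(d_i<\infty).\tag{2}$$
The coordinates with $d_i=\infty$ are inputs of this system. Given the inputs, (2) is an explicit ODE for the coordinates with $0<d_i<\infty$, whose initial data are their free derivatives. It determines the coordinates with $d_i=0$ directly.

Using (2) and its derivatives, rewrite each $G\in A$ as a function $\hat G$ of the free derivatives. This function is analytic on $\Omega$ and polynomial in the free derivatives of order above $N_0$. The map $G\mapsto\hat G$ is a differential ring homomorphism into an integral domain, with $\hat Q_i=0$ and $\hat S_i\ne0$. For $G\in A_k$, the function $\hat G$ depends only on free derivatives of order at most $k$. It gives the value of $G$ along every $C^k$ solution of (2).

*Every $G\in\mathfrak p$ has $\hat G=0$.* First let $G\in\mathfrak p\cap A_{N_0}$. Let $\mathfrak m\subseteq A_{N_0}$ be the maximal ideal of the $N_0$-jet of $\gamma$ at time $0$. It contains $\mathfrak p\cap A_{N_0}$.

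Consider the polynomials $\partial^kQ_i$ with $d_i+k\le N_0$. There is one for each non-free derivative of order at most $N_0$. By (1), their Jacobian with respect to these derivatives is triangular with diagonal entries $S_i\notin\mathfrak m$. So in the local ring at $\mathfrak m$ they generate a prime ideal whose height is their number. The prime $\mathfrak p\cap A_{N_0}$ contains them and has the same height, by transcendence degree. Hence the two ideals agree locally, and $UG$ is a combination of the $\partial^kQ_i$ for some $U\notin\mathfrak m$. As $\hat U(\xi)\ne0$, it follows that $\hat G=0$.

For arbitrary $G\in\mathfrak p$, use (1) to eliminate the non-free derivatives of order above $N_0$, latest first. After multiplication by powers of the $S_i$, this turns $G$ into some $G_0\in\mathfrak p$. It is a polynomial in free derivatives of order above $N_0$ with coefficients in $A_{N_0}$. Modulo $\mathfrak p$, those derivatives are algebraically independent over $A_{N_0}$, so the coefficients lie in $\mathfrak p$. Thus $\hat G_0=0$, and hence $\hat G=0$.

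*Null polynomials.* Let $P$ be null and let $\eta$ be an analytic solution of (2). The analytic function $t\mapsto P(\eta(a),\eta(a+t),t)$ has Taylor coefficients $c_{P,m}[\eta](a)=0$. So $P$ vanishes on all chords of $\eta$.

Now approximate the inputs of $\gamma$ by polynomials in the $C^{N_0}$ norm on a small interval $[0,\delta]$, keeping the initial data of the ODE. The resulting solutions are analytic and converge uniformly to $\gamma$. Hence $P$ also vanishes on the chords of $\gamma$ in $[0,\delta]$.

*Other polynomials.* Let $m=m(P)$, and let $\eta$ be any $C^{N+1}$ solution of (2). The coefficients $c_{P,j}$ with $j<m$ vanish along $\eta$. So, uniformly for $a$ near $0$,
$$P(\eta(a),\eta(a+t),t)=t^m\big(c_{P,m}[\eta](a)+O(t)\big).$$
If $c_{P,m}[\eta](0)\neq0$, its sign is therefore the sign of $P$ on all chords of $\eta$ near time $0$. This applies to $\gamma$, because $H[\gamma](0)\ne0$.

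*The new curve.* Some $x_i'$ is free. Choose a solution $\eta$ with polynomial inputs whose free derivatives of order at most $N$ at time $0$ are those of $\gamma$, except that $x_i'$ is changed slightly. By continuity, each $c_{P,m(P)}$ keeps its sign at time $0$. This proves claim 2. The state at time $0$ depends only on free derivatives of order $0$, which proves claim 1. ∎

### 3.3 Rigidity

**Theorem 3.2 (Rigidity).** *Let $B$ be a deterministic semialgebraic growth condition. There are $r\in\mathbb N$ and nonzero real polynomials $\Phi_i,\Psi_i$ for $1\le i\le n$ such that every $C^r$ curve $\gamma$ that is a $B$-curve satisfies*
$$\Phi_i(\gamma,\gamma_i')=0\qquad\text{and}\qquad\Psi_i(\gamma_i,\gamma_i',\dots,\gamma_i^{(n)})=0 .$$

*Proof.* Choose $\mathcal P$ so that its signs determine membership in $B$. Build a tree of prime differential ideals with root $(0)$. Rigid ideals are leaves. For a loose $\mathfrak p$, take $N_{\mathfrak p}$ and $H_{\mathfrak p}$ from Lemma 3.1. The children of $\mathfrak p$ are the prime components of the radical differential ideal generated by $\mathfrak p$ and $H_{\mathfrak p}$. There are none if that ideal is $A$.

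Children strictly contain their parent, so the tree is finite by the Ritt–Raudenbush theorem and König's lemma. Fix a finite basis $\mathcal G_{\mathfrak p}$ of each node.

For a rigid node $\mathfrak p$, the transcendence degree of $A/\mathfrak p$ is at most $n$. So $\mathfrak p$ contains a nonzero polynomial in $(x,x_i')$ and a nonzero polynomial in $(x_i,\dots,x_i^{(n)})$. Let $\Phi_i$ and $\Psi_i$ be the respective products over all rigid nodes.

If $G$ lies in the radical differential ideal with basis $\mathcal G$, then a power of $G$ is a combination of finitely many derivatives of elements of $\mathcal G$. So every sufficiently smooth curve that annihilates $\mathcal G$ also annihilates $G$. Choose $r$ larger than $n$ and all $N_{\mathfrak p}$, and so large that the following implications hold for $C^r$ curves. Each needs only finitely many polynomials $G$.

- (a) For loose $\mathfrak p$, annihilating $\mathcal G_{\mathfrak p}$ implies annihilating the finitely generated ideal $\mathfrak p\cap A_{N_{\mathfrak p}}$.
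- (b) For loose $\mathfrak p$, annihilating $\mathcal G_{\mathfrak p}\cup\{H_{\mathfrak p}\}$ implies annihilating every product of one basis element from each child. The empty product is $1$.
- (c) For rigid $\mathfrak p$, annihilating $\mathcal G_{\mathfrak p}$ implies annihilating all $\Phi_i$ and $\Psi_i$.

Let $\gamma$ be a $B$-curve of class $C^r$ that annihilates $\mathcal G_{\mathfrak p}$ on an open interval $J$, where $\mathfrak p$ is loose. Suppose $H_{\mathfrak p}[\gamma]$ is nonzero at some time in $J$, say $0$. By (a), Lemma 3.1 supplies a curve $\eta$. For small $t>0$, the restrictions of both $\gamma$ and $\eta$ to $[0,t]$ give $B$-paths from $\gamma(0)$. Determinism yields $\eta(t)=\gamma(t)$ for these $t$, contradicting $\eta'(0)\ne\gamma'(0)$. Hence $\gamma$ annihilates $H_{\mathfrak p}$ on $J$.

It follows that $\gamma$ annihilates the basis of some child on a subinterval. Otherwise, shrinking $J$ once for each child would produce an interval on which one basis element of each child is nowhere zero, contradicting (b).

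Descending from the root, every interval therefore has a subinterval on which $\gamma$ annihilates the basis of a rigid node. By (c), the claimed equations hold at a dense set of times, and by continuity at all times. ∎

The following is a converse of the fixpoint characterization of [1]. It allows restricted domains, as that characterization does.

**Corollary 3.3.** *Let $B$ and $r$ be as in Theorem 3.2. Let $F$ be a $C^r$ vector field on an open semialgebraic set $U$, all of whose trajectories are $B$-curves. Then $F$ is semialgebraic.*

*Proof.* Theorem 3.2 gives $\Phi_i(x,F_i(x))=0$ on $U$. Take a cylindrical decomposition adapted to $U\times\mathbb R$ and $\Phi_i$ [4]. Over each open base cell in $U$, the zeros of $\Phi_i$ form finitely many disjoint graphs of continuous semialgebraic functions. By connectedness, $F_i$ coincides with one of them there. The union of these cells is dense in $U$. So the graph of $F_i$ is the closure in $U\times\mathbb R$ of a semialgebraic set. ∎

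**Theorem 3.4 (Smooth Characterization).** *A complete $C^\infty$ vector field on $\mathbb R^n$ is splitting definable if and only if it is semialgebraic.*

*Proof.* Combine Proposition 2.3 and Corollary 3.3. ∎

## 4 Finitely Smooth Splitting Fixpoints

The degree $r$ in Theorem 3.2 depends on $B$. This section shows that the dependence cannot be removed. Computability of real functions is meant in the sense of computable analysis [23].

**Theorem 4.1 (Universality).** *Let $r\ge1$ and let $F$ be a bounded computable $C^r$ vector field on $\mathbb R^\ell$, where $\ell\ge0$. There is a complete computable $C^r$ field $G$ on some $\mathbb R^d$, which is not semialgebraic, such that the product field $V=F\times G$ is defined by a proper parameter-free semialgebraic growth condition.*

The proof occupies Sections 4.1–4.4. The successive configurations of a counter machine become the amplitudes of ever faster and smaller oscillations in $G$. A chord can measure the two oscillations that match its duration, and the test checks that they are consecutive configurations. As Demon halves the interval, Angel is thus forced to run the machine. The machine lists bounds on $V$ itself, and the test compares the slope of the chord with these bounds.

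### 4.1 A Machine that Recovers from Errors

Consider non-halting machines with control states labelled $1,\dots,L$, two work counters and $\ell+5$ output counters. The initial state is $1$. Counters hold integers and start at $0$. An instruction either adds $\pm1$ to a counter or branches on whether a work counter is zero. Some control states are *announcing*. In such a state the machine *announces* the tuple in its output counters.

Two counters suffice to simulate a Turing machine [17]. So from an index $e$ of a computably enumerable set $X_e\subseteq\mathbb Z^{\ell+5}$, one can compute a machine that announces exactly the elements of $X_e$.

Angel may start this machine in any configuration and introduce small errors. It is therefore restarted periodically. A *configuration* is a vector $c\in\mathbb R^D$, with $D=\ell+10$. It holds the control register, the counters, a *clock* and a *budget*. Write $c\to c'$ in either of the following cases.

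- *Restart.* The clock is at least the budget minus $\frac12$. Then $c'$ has the initial control state and counters, clock $0$, and the budget increased by $1$.
- *Step.* The clock is at most the budget minus $\frac12$. Then $c'$ results from increasing the clock by $1$ and executing the instruction of a label within $\frac12$ of the control register. The control register is set to the next label. A test may treat a value $a$ as zero if $|a|\le\frac12$ and as nonzero if $|a|\ge\frac12$.

This relation is closed, semialgebraic and parameter-free. From the initial configuration with clock and budget $0$, it generates a unique sequence $c_0\to c_1\to\cdots$ of integer vectors. These satisfy $|c_j|\le L+j$ and announce only elements of $X_e$.

**Lemma 4.2 (Recovery).** *Let $a_k\to a_k'$ for all $k$, and suppose $\sum_k|a_{k+1}-a_k'|<\infty$. For each tuple in $X_e$ there is a subsequence of $(a_k)$ whose control registers converge to an announcing label and whose outputs converge to that tuple.*

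*Proof.* Up to the summable errors, a step raises the clock by $1$ and keeps the budget. So there are infinitely many restarts. The budget then tends to infinity, and so does the number of steps between consecutive restarts.

Consider a restart at an index $k$ with $\varepsilon_k=\sum_{j\ge k}|a_{j+1}-a_j'|<\frac12$. Until the next restart, the control register and counters stay within $\varepsilon_k$ of the exact run of the machine. Indeed, by induction the correct instruction is selected, tests are answered correctly, and updates do not increase the error. The exact run announces the tuple after a fixed number of steps, and $\varepsilon_k\to0$. ∎

### 4.2 The Vector Field

Put $s=r+2$, $K=2s+2$ and $\omega_j=2^{K^j}$, so that $\omega_{j+1}=\omega_j^K$. For each *block* $b\in\mathbb Z/3$ define
$$h_b(\theta)=\sum_{j\equiv b\ (\mathrm{mod}\ 3)}\omega_j^{1-s}\,\mathrm e^{\mathrm i\omega_j\theta}\,(1,c_j)\ \in\mathbb C^{D+1}.$$
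The $r$-th derivative of the $j$-th term is bounded by $(L+j)/\omega_j$. So $h_b$ is bounded, $C^r$, and computable uniformly in $e$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the Hermitian norm and product. The field $V^e$ is given by
$$x'=F(x),\qquad\theta'=1,\qquad W_{b,k}'=\theta^kh_b(\theta)\quad(0\le k\le s),\qquad U_b'=\|h_b(\theta)\|^2,$$
where complex coordinates count as pairs of real ones. This is a complete $C^r$ field of the form $F\times G$. Its dimension $n$ does not depend on $e$, and its value depends only on $z=(x,\theta)$. The field $G$ is not semialgebraic, because $h_0$ is periodic and nonconstant.

A *fact* about $V^e$ is an integer tuple $(i,m,v,q,u)$ with $1\le i\le n$, $m,q\ge1$ and $u\in\mathbb Z^{\ell+1}$ such that
$$|mV^e_i(z)-v|<2\quad\text{whenever }|qz-u|\le2 .$$
The maximum of a computable function on a rational box is computable, uniformly in both [23]. So the set of facts about $V^e$ is computably enumerable, uniformly in $e$.

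Kleene's recursion theorem [20] states that every total computable function $f$ has an index $e$ with $X_e=X_{f(e)}$. It gives an $e$ for which $X_e$ is exactly the set of facts about $V^e$. Fix this $e$ and write $V=V^e$. By continuity,
$$\text{for all }z,\ i,\ m\text{ there is a fact }(i,m,v,q,u)\text{ with }|qz-u|\le\tfrac12.\tag{3}$$

### 4.3 The Growth Condition

Let $M\ge1$ be an integer bound for $|F|$, $|h_b|$ and $\|h_b\|^2$. Consider a triple $(\xi,\xi+\Delta,t)$, where $\xi$ has the coordinates $z=(x,\theta)$. Write $\Delta\theta$, $\Delta W_{b,k}$ and $\Delta U_b$ for the components of $\Delta$.

For a polynomial $p(\sigma)=\sum_{k\le s}p_k\sigma^k$ with coefficients in $\mathbb C^{D+1}$, put
$$E_b(p)=\Delta U_b-2\operatorname{Re}\sum_{k\le s}\langle\Delta W_{b,k},p_k\rangle+\int_\theta^{\theta+t}\|p\|^2 .$$
This is a real polynomial in the triple and the coefficients of $p$. On a chord of a trajectory it equals $\int_\theta^{\theta+t}\|h_b-p\|^2$.

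Block $b$ *shows* $(\lambda,c)\in\mathbb C\times\mathbb R^D$ on the triple if $|c|\le|\lambda|^{1/4}$ and there is a polynomial $p$ of degree at most $s$ with
$$E_b(p)\le t^{2s+3/2}\qquad\text{and}\qquad|p^{(s)}-\lambda(1,c)|\le|\lambda|^{1/2}.$$
Here the $s$-th derivative $p^{(s)}$ is a constant vector.

The triple *obeys* a configuration $c$ with outputs $(\iota,m,v,q,u)$ if the following holds for each $i\in\{1,\dots,n\}$. Suppose the control register of $c$ is at distance less than $\frac12$ from an announcing label, and
$$|\iota-i|<\tfrac12,\qquad|qz-u|<1,\qquad|q|Mt<1 .$$
Then $|m\Delta_i/t-v|\le2$.

The growth condition $B$ is the conjunction of three requirements. The rational number $t_0>0$ is chosen in Lemma 4.3.

- **(B1)** $\Delta\theta=t$ and $|\Delta|\le tM(1+|\theta|+t)^s$.
- **(B2)** $E_b(p)\ge0$ for all blocks $b$ and all $p$ of degree at most $s$.
- **(B3)** If $t<t_0$, there are $b,\lambda,\lambda'$ and $c\to c'$ such that block $b$ shows $(\lambda,c)$, block $b+1$ shows $(\lambda',c')$, the triple obeys $c$, and
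$$|\lambda'|=|\lambda|^K,\qquad|\lambda'|^4\le1/t\le|\lambda'|^{4K}.$$

The set $B$ is semialgebraic and parameter-free. It is also proper. The bound on $\Delta$ comes from (B1), and (B1) and (B2) are closed conditions. In (B3) the conditions on the witnesses are closed, and the witnesses are locally bounded. For the polynomials $p$, the latter holds because the quadratic part of $E_b$ is positive definite.

**Lemma 4.3.** *If $t_0$ is small enough, all chords of trajectories of $V$ lie in $B$.*

*Proof.* Requirements (B1) and (B2) are immediate. For small $t$ choose $j$ with $\omega_{j+1}^4\le1/t\le\omega_{j+2}^4$. Then $j\to\infty$ as $t\to0$, and $j=O(\log\log(1/t))$. All estimates below are uniform in the starting point.

Let $k\in\{j,j+1\}$ and $b\equiv k\pmod 3$. Let $p$ be the Taylor polynomial of degree $s$ at $\theta$ of the sum of the terms of $h_b$ with index at most $k$. On $[\theta,\theta+t]$ the Taylor remainder is
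$$O(j\,\omega_{j+1}^2\,t^{s+1})=O(j\,t^{s+1/2}).$$
The remaining terms of $h_b$ have index at least $j+3$. As $s\ge3$ and $\omega_{j+3}\ge t^{-K/4}$, they contribute
$$O(j\,\omega_{j+3}^{-2})=O(j\,t^{s+1}).$$
So $\|h_b-p\|\le t^{s+1/4}$ on this interval for small $t$, and $E_b(p)\le t^{2s+3/2}$.

With $\lambda_k=\mathrm i^s\omega_k\mathrm e^{\mathrm i\omega_k\theta}$,
$$p^{(s)}=\lambda_k(1,c_k)+O(k\,\omega_{k-3}).$$
For large $k$ the error is at most $\omega_k^{1/2}$, and $|c_k|\le\omega_k^{1/4}$. So block $b$ shows $(\lambda_k,c_k)$. The numbers $\lambda_j,\lambda_{j+1}$ satisfy the displayed conditions in (B3).

It remains to check that the chord obeys $c_j$. If $c_j$ announces $(i,m,v,q,u)$, then this tuple is a fact. If $|qz-u|<1$ at the start and $qMt<1$, then $|qz-u|\le2$ along the whole chord. Averaging $|mV_i-v|<2$ over the chord gives $|m\Delta_i/t-v|\le2$. ∎

### 4.4 Paths Are Trajectories

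**Lemma 4.4.** *Every $B$-path is the restriction of a trajectory of $V$.*

*Proof.* By (B1), a $B$-path of duration $T$ extends to a Lipschitz curve $\gamma$ on $[0,T]$ along which $\theta$ increases at unit speed. Fix a non-dyadic time $\sigma$ at which $\gamma$ is differentiable. Almost every time is of this kind. Since $V$ is locally Lipschitz, it suffices to prove $\gamma'(\sigma)=V(\gamma(\sigma))$.

Let $I_0\supset I_1\supset\cdots$ be the dyadic intervals containing $\sigma$, with lengths $t_\nu=T2^{-\nu}$. The slopes of their chords converge to $\gamma'(\sigma)$. Only large $\nu$ are considered below.

*What a block shows persists.* Suppose $p$ and $\tilde p$ witness that block $b$ shows something on $I_\nu$ and on $I_{\nu+1}$, respectively. For a fixed polynomial, the value of $E_b$ on $I_\nu$ is the sum of its values on the two halves. Both are nonnegative by (B2). So on $I_{\nu+1}$, both $E_b(p)$ and $E_b(\tilde p)$ are at most $t_\nu^{2s+3/2}$.

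Integrating over the $\theta$-interval of $I_{\nu+1}$, the parallelogram law and (B2) give
$$\tfrac12\int\|p-\tilde p\|^2=E_b(p)+E_b(\tilde p)-2E_b\big(\tfrac{p+\tilde p}2\big)\le2t_\nu^{2s+3/2}.$$
By scaling and equivalence of norms, a polynomial $f$ of degree at most $s$ on an interval of length $t$ satisfies $|f^{(s)}|^2\le C_s\,t^{-2s-1}\int\|f\|^2$. Hence $|p^{(s)}-\tilde p^{(s)}|=O(t_\nu^{1/4})$. These errors form a geometric series.

Now suppose block $b$ shows $(\lambda,a)$ on $I_\nu$, shows $(\tilde\lambda,\tilde a)$ on a later interval, and shows something on every interval between them. For large $\nu$,
$$|\lambda(1,a)-\tilde\lambda(1,\tilde a)|\le|\lambda|^{1/2}+|\tilde\lambda|^{1/2}+1 .$$
If $|\lambda|\ge1$, the first coordinate gives the first estimate in
$$\tilde\lambda=\lambda+O(|\lambda|^{1/2}),\qquad|a-\tilde a|=O(|\lambda|^{-1/4}).\tag{4}$$
The second follows from $\lambda(a-\tilde a)=(\lambda a-\tilde\lambda\tilde a)+(\tilde\lambda-\lambda)\tilde a$ and $|\tilde a|\le|\tilde\lambda|^{1/4}$.

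*The machine advances.* For each $\nu$, choose witnesses $b_\nu,\lambda_\nu,\lambda_\nu'$ and $a_\nu\to a_\nu'$ for (B3) on $I_\nu$. Both $|\lambda_\nu|$ and $|\lambda'_\nu|$ tend to infinity. As there are three blocks, $b_{\nu+1}$ is $b_\nu-1$, $b_\nu$ or $b_\nu+1$.

Suppose $b_{\nu+1}=b_\nu-1$. Then block $b_\nu$ shows $(\lambda_\nu,a_\nu)$ on $I_\nu$ and $(\lambda'_{\nu+1},a'_{\nu+1})$ on $I_{\nu+1}$. By (4) and (B3),
$$\frac2{t_\nu}\le|\lambda'_{\nu+1}|^{4K}=(1+o(1))\,|\lambda_\nu|^{4K}=(1+o(1))\,|\lambda_\nu'|^4\le\frac{1+o(1)}{t_\nu}.$$
This is impossible for large $\nu$. Nor can $b_\nu$ be eventually constant, since (4) would then bound $\lambda_\nu$.

So from some point on, $b_\nu$ changes only by increasing by one, and it does so infinitely often. Let $\nu_0<\nu_1<\cdots$ be the indices at which it takes a new value. Block $b_{\nu_k}+1$ shows something on all intervals from $I_{\nu_k}$ to $I_{\nu_{k+1}}$. On the first it shows $(\lambda'_{\nu_k},a'_{\nu_k})$, and on the last it shows $(\lambda_{\nu_{k+1}},a_{\nu_{k+1}})$. By (4),
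$$|\lambda_{\nu_{k+1}}|=(1+o(1))\,|\lambda_{\nu_k}|^K,\qquad|a_{\nu_{k+1}}-a'_{\nu_k}|=O(|\lambda_{\nu_k}|^{-K/4}).$$
These errors are summable, so Lemma 4.2 applies to the sequence $(a_{\nu_k})_k$.

*The slope is correct.* Let $z$ be the $(x,\theta)$-part of $\gamma(\sigma)$. Fix $i$ and $m$, and take a fact $(i,m,v,q,u)$ as in (3). Along a subsequence, the control registers of the $a_{\nu_k}$ converge to an announcing label and their outputs converge to this fact.

The starting points of the chords over $I_{\nu_k}$ converge to $\gamma(\sigma)$, and their durations converge to $0$. So along the subsequence, the hypotheses in the definition of obeying eventually hold. In the limit, $|m\gamma_i'(\sigma)-v|\le2$. Also $|mV_i(z)-v|<2$, because the tuple is a fact. Hence $|\gamma_i'(\sigma)-V_i(z)|\le4/m$. Since $i$ and $m$ were arbitrary, $\gamma'(\sigma)=V(\gamma(\sigma))$. ∎

*Proof of Theorem 4.1.* By Lemmas 2.2, 4.3 and 4.4, the condition $B$ defines $V$. The other properties were established in Sections 4.2 and 4.3. ∎

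### 4.5 Computable Differential Equations

Call $F$ a *factor* of $V$ if $V$ has the form $V(x,w)=(F(x),G(x,w))$.

**Corollary 4.5 (Computability).** *Let $r\ge1$ and let $F$ be bounded, globally Lipschitz and $C^r$. Then $F$ is computable if and only if it is a factor of a complete $C^r$ field defined by a proper parameter-free semialgebraic growth condition.*

*Proof.* One direction is Theorem 4.1. For the other, let $B$ be such a condition. Put $Z_0=B$ and $Z_{k+1}=\mathcal S_B(Z_k)$. These sets decrease, and defining formulas for them can be computed from $k$. They are proper by induction, since the midpoints belonging to a convergent sequence of triples stay bounded.

For a triple in all $Z_k$, the sets of midpoints valid for $Z_k$ are nonempty, compact and decreasing. So $\bigcap_kZ_k$ is a post-fixpoint and equals $\mathcal R_B$.

For a rational state and a rational duration, the fibers of the $Z_k$ are thus compact sets that shrink to a point. The decision procedure for real arithmetic approximates this point to any precision. So the flow $\varphi$ of $F$ is computable at rational arguments. Finally, $|F(x)-(\varphi_t(x)-x)/t|\le Ct$ for a constant $C$. Hence $F$ is uniformly computable at rational points, and, being Lipschitz, it is computable. ∎

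**Corollary 4.6 (Gamma Function).** *For every finite $r\ge1$, some splitting definable $C^r$ field has a trajectory with a coordinate equal to $\Gamma(1+t)$ for $0\le t\le1$. No splitting definable $C^\infty$ field has such a trajectory.*

*Proof.* Let $\chi$ be a computable smooth function that equals $1$ on $[1,2]$ and is supported in $[\frac12,3]$. Apply Theorem 4.1 to $F(x_1,x_2)=(1,\chi(x_1)\Gamma'(x_1))$ and start at $(1,1)$.

In the $C^\infty$ case, Theorem 3.2 would give a nontrivial algebraic differential equation for $\Gamma$ on an interval, and hence everywhere by analyticity. Hölder's theorem [15] states that no such equation exists. ∎

## 5 Related Work

The splitting operation and its game are due to Abou El Wafa and Platzer [1], who construct the test from a given vector field. Proposition 2.3 is a localization of their theorem. Recovering a path or flow from two-point approximations with error smaller than the time step is also the principle of the sewing lemma and of approximate flows [3, 9, 11, 13]. Those results assume a tight approximation, whereas Theorem 3.2 assumes only that the resulting fixpoint is single-valued.

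For a given polynomial ODE, finitely many Lie derivatives decide whether a trajectory locally stays in a semialgebraic set [16, 18]. Section 3 extends this idea to chords of curves for which no equation is given. The Ritt–Raudenbush theorem takes the place of Hilbert's basis theorem, and the normal form and stratification follow Ritt's methods [19].

Polynomial ODEs and Shannon's analog computer generate differentially algebraic functions [12, 22]. They reach other functions approximately or in the limit, through universal equations [7, 21] or simulations of computable analysis [6]. Such simulations run along time, including recent ones that work for both Euler schemes and flows [5]. In Theorem 4.1 the computation runs across time scales, and the target equation is reproduced exactly at all times.

The closest analogue of Theorem 4.1 lies in symbolic dynamics. Hochman [14] realized effective systems as factors of subactions of subshifts of finite type, with refinements in [2, 10]. Checking a computation at all scales by a local rule, and closing the resulting self-reference with the recursion theorem, are ideas from that literature, especially from Durand, Romashchenko and Shen [10]. The functions $h_b$ are lacunary series of Weierstrass type. Measuring a function by its local $L^2$ distance to polynomials goes back to Campanato [8].

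## 6 Conclusion

Among complete smooth vector fields, the splitting game with semialgebraic tests describes exactly the semialgebraic ones. For smooth fields, no choice of test extends the method of [1] beyond that class. At every finite degree of smoothness, the same game describes every bounded computable differential equation of that smoothness, once auxiliary coordinates are added that themselves obey a differential equation.

These results are semantic, and no claim is made about their provability in the calculi of [1]. Two questions remain. The dimension in Theorem 4.1 grows linearly with $r$, and it is open whether non-semialgebraic examples for all $r$ exist in one fixed dimension. It is also open whether a degree of smoothness sufficient for Theorem 3.2 can be computed from a formula for $B$.
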